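# Non-Hermitian tridiagonal random matrices and the capacity of their eigenvalue set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the tridiagonal "q-roots of unity" matrices are known to lie in a regular polygon with $2q$ sides. We prove that, for every $q\ge2$, a compact set containing the eigenvalues of all these matrices, of all sizes, has logarithmic capacity at least $2\,\Gamma(1+1/q)^2/\Gamma(1+2/q)$. The bound is attained for $q=2,3,4,6$, where we also identify the conformal map of the exterior of the eigenvalue set. In particular, the sign model has capacity exactly $\pi/2$. For all sufficiently large $q$ the inequality is strict.

## 1 Introduction

Tridiagonal random matrices give the simplest description of a disordered chain. For Hermitian chains with independent entries, the set filled by the eigenvalues can often be written down at once. For the non-Hermitian chains studied after Hatano and Nelson [1], it is a plane set whose shape is hard to find. Two basic examples, with random signs and with random phases as hopping amplitudes, are due to Feinberg and Zee [2].

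Cicuta, Contedini and Molinari [3] joined these examples in one family. The $N\times N$ matrix has zero diagonal, ones below it, and $q$-th roots of unity $x_1,\dots,x_{N-1}$ above it. Let $\sigma(q,N)$ be the set of eigenvalues of all such matrices, and put
$$\Sigma_q=\overline{\textstyle\bigcup_N\sigma(q,N)}.$$
They proved that $\Sigma_q$ lies in the regular polygon with vertices $2e^{i\pi j/q}$. We ask how far this enclosure can be improved.

Later work has concentrated on the sign model, $q=2$. Its periodic spectra were explored in [4]. The spectrum of the infinite matrix contains the unit disk [5, 6]. Hagger showed that periodic spectra lie in $\Sigma_2$ [7], and replaced the square by a smaller, non-convex region [8]. Chandler-Wilde and Hagger [9] showed that $\Sigma_2$ contains the disk of radius $1.1$ and infinitely many filled Julia sets. These inner and outer bounds are not known to meet.

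Since the boundary appears to be fractal, we measure enclosures by their logarithmic capacity. For a connected compact set this is the coefficient $c>0$ of the conformal map $u\mapsto cu+O(1)$ from $|u|>1$ onto its exterior. Here "exterior" means the unbounded component of the complement. The constant chains alone give ${\rm cap}\,\Sigma_q\ge2^{1-1/q}$. We know of no earlier evaluation of ${\rm cap}\,\Sigma_q$ for any finite $q\ge2$.

The main result is the following.

**Theorem.** *Let*
$$C_q=\frac{2\,\Gamma(1+1/q)^2}{\Gamma(1+2/q)}.\tag{1.1}$$

*(a) For every $q\ge2$, ${\rm cap}\,\Sigma_q\ge C_q$.*

*(b) For $q=2,3,4,6$, ${\rm cap}\,\Sigma_q=C_q$. Moreover, for real $E>2$ consider the ring between the unit circle and the concentric regular $q$-gon of inradius $E/2$ (a strip if $q=2$). Let it be conformally equivalent to $1<|z|<r(E)$. Then $r$ continues analytically to a conformal map of the exterior of $\Sigma_q$ onto $|u|>1$.*

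*(c) For all sufficiently large $q$, ${\rm cap}\,\Sigma_q>C_q$.*

| $q$ | ${\rm cap}\,\Sigma_q$ | capacity of the $2q$-gon |
|---|---|---|
| 2 | $\pi/2\approx1.571$ | 1.669 |
| 3 | 1.767 | 1.841 |
| 4 | 1.854 | 1.907 |
| 6 | 1.928 | 1.957 |

For large $q$ the polygon has capacity $2-\pi^2/(6q^2)+O(q^{-3})$, while $C_q=2-\pi^2/(3q^2)+O(q^{-3})$. So, to leading order, no enclosure can gain more than twice what the polygon gains over the disk $|E|\le2$. By standard properties of capacity [10], (a) also shows that every monic polynomial of degree $n$ has modulus at least $C_q^n$ somewhere on $\Sigma_q$.

Sect. 2 studies a family of periodic chains, and Sect. 3 proves the upper bound in (b). In Sect. 4 the traces of the periodic chains are realized as monodromy traces of a Lamé equation. The main step is to show that the period ratio of this equation is a holomorphic function of $E$ throughout the exterior, up to integer translations. The Schwarz lemma then gives (a) and completes (b). Sect. 5 constructs the example that proves (c).

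Several tools are borrowed. The trace recursions are those of Fricke, used as in Bowditch [11]. Sect. 3 uses the standard quasiconformal deformation of a Kleinian group; for $q=2$ the groups are finite extensions of those in the Riley slice [12]. Proposition 4 is a case of the local injectivity of monodromy [13]. The Gamma factor in Proposition 5 is the Pöschl–Teller scattering coefficient, and such factors are familiar in the monodromy of equations on degenerating surfaces [14].

## 2 The q-roots of unity model and its periodic chains

Put $\alpha=1/q$, $\zeta=e^{i\pi\alpha}$ and $w=\zeta^2$. The characteristic polynomials obey
$$p_{n+1}=Ep_n-x_np_{n-1},\qquad p_0=1,\quad p_{-1}=0.\tag{2.1}$$
For $x_n=w^j$ the transfer matrix is $\zeta^jA_j$, where
$$A_j=AZ^j,\qquad A=\begin{pmatrix}E&-1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}\zeta^{-1}&0\\0&\zeta\end{pmatrix}.$$
The first proposition is Hagger's [7]; we include a short proof.

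**Proposition 1:** *If $W$ is a product of $b\ge1$ matrices $A_j$ and ${\rm tr}\,W(E)\in[-2,2]$, then $E\in\Sigma_q$.*

Proof: If ${\rm tr}\,W=2\cos(\pi l/n)$ with $0<l<n$, then $W^n=\pm1$. The lower left entry of $W^n$ is, up to a phase, a polynomial $p_{nb-1}$. Hence $E\in\sigma(q,nb-1)$. Such points are dense in the preimage of $[-2,2]$, because a non-constant polynomial is an open map. $\bullet$

We use three classical facts on the free group generated by $Z,A$ [15].

- For a primitive vector $v=(a,b)\in\mathbb Z^2$, the elements that belong to a free basis and have exponent sums $a$ in $Z$ and $b$ in $A$ form one conjugacy class.
- Every basis $v,v'$ of $\mathbb Z^2$ comes from a free basis $P,P'$.
- The class of a primitive vector $mv+m'v'$ with $m,m'\ge0$ contains a positive word in $P,P'$.

Let $\Delta_v(E)=\Delta_{-v}(E)$ be the trace of this class. Then $\Delta_{(1,0)}=2\cos\pi\alpha$. For $b\ge1$ the class contains a product of $b$ factors, each equal to $A_j$ or $A_{j+1}$, where $j=\lfloor a/b\rfloor$. Thus
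$$\Delta_{(a,b)}=\zeta^{-a}E^b+\cdots,\qquad\Delta_{(a+qb,b)}=(-1)^b\Delta_{(a,b)}.\tag{2.2}$$
The commutator of $A$ and $Z$ has trace $2\cos2\pi\alpha$. So for each basis $v,v'$, Fricke's identities read
$$\Delta_{v'+v}+\Delta_{v'-v}=\Delta_v\Delta_{v'},\qquad\Delta_{v'+v}\Delta_{v'-v}=\Delta_v^2+\Delta_{v'}^2-4\cos^2\pi\alpha.\tag{2.3}$$

Let $S$ be the closure of the union of the sets $\Delta_v^{-1}[-2,2]$ with $b\ge1$, and let $\Omega$ be its exterior. Then $0\in S\subset\Sigma_q\subset\{|E|\le2\}$. For $b\ne0$ write $\Delta_v=\lambda_v+\lambda_v^{-1}$ on $\Omega$, with $\lambda_v$ holomorphic and $|\lambda_v|>1$.

The zeros of $\Delta_v$ lie in $S$, so $|\lambda_v|\ge3^{|b|}-1\ge2^{|b|}$ for $|E|\ge5$. Apply Harnack's inequality to the positive harmonic functions $\log|\lambda_v|$. On each compact subset of $\Omega$ it gives, with constants independent of $v$,
$$\log|\lambda_v|\ge c|b|,\qquad|\lambda_v'/\lambda_v|\le C\log|\lambda_v|.\tag{2.4}$$
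Wherever $\Delta_v\notin[-2,2]$, solving (2.3) gives
$$\Delta_{v'+nv}=c_+\lambda_v^n+c_-\lambda_v^{-n},\qquad c_+c_-=\frac{\Delta_v^2-4\cos^2\pi\alpha}{\Delta_v^2-4}\ne0.\tag{2.5}$$

**Proposition 2:** *The domain $\Omega\cup\{\infty\}$ is simply connected.*

Proof: Otherwise $\mathbb C\setminus\Omega$ splits into two disjoint non-empty compact sets $F_0\ni0$ and $F_1$. Take a cycle $J$ in $\Omega$ with index $0$ on $F_0$ and $1$ on $F_1$. Let $\nu(v)$ be the winding number of $\Delta_v$ along $J$. This is also the winding number of $\lambda_v$, and of $\Delta_v-x$ for every $x\in[-2,2]$.

We show that $\nu\equiv0$. Then no set $\Delta_v^{-1}[-2,2]$ with $b\ge1$ meets $F_1$, so neither does $S$. This contradicts $\partial F_1\subset S$.

For a basis $v,v'$ with $b,b'\ge1$, put $d(v,v')=\nu(v+v')-\nu(v)-\nu(v')$. We first check that $d=0$ when $b+b'$ is large. By (2.3), the ratio $f=\Delta_{v+v'}/(\Delta_v\Delta_{v'})$ satisfies
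$$f(1-f)=\Delta_v^{-2}+\Delta_{v'}^{-2}-4\cos^2(\pi\alpha)\,\Delta_v^{-2}\Delta_{v'}^{-2}.$$
Join $J$ to $\{|E|\ge5\}$ by finitely many arcs in $\Omega$. If both $b$ and $b'$ are large, (2.4) gives $|f(1-f)|<1/4$ on the resulting connected set. There ${\rm Re}\,f$ never equals $1/2$, and $f(\infty)=1$. So ${\rm Re}\,f>1/2$ on $J$, and $d=0$.

If $b$ is bounded, (2.2) leaves finitely many $v$ to consider. For each of them $v'=\pm v_0+nv$ with $v_0$ fixed, and (2.5) gives $d=0$ for large $n$.

Suppose now that some pair has $d\ne0$, and take one with $b+b'$ maximal. Put $v''=v+v'$. Maximality gives, for $n\ge1$,
$$\nu(v+nv'')=\nu(v)+n\nu(v''),$$
$$\nu(v-nv'')=\nu\big(v'+(n-1)v''\big)=\nu(v')+(n-1)\nu(v'').$$
The product $c_+c_-$ in (2.5) has winding number zero. Hence for large $n$ the two left sides add up to $2n\nu(v'')$. This says $d(v,v')=0$, a contradiction.

So $d\equiv0$. For $b=1$ we have $\Delta_v=\zeta^{-a}E$ and $\nu(v)=0$. Every primitive vector with $b\ge2$ is the sum of its two Farey parents, and induction gives $\nu\equiv0$. $\bullet$

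## 3 The upper bound for q = 2, 3, 4, 6

For $E>2$ put
$$Q_E=\{z:{\rm Re}(w^jz)<E/2\ \text{for all }j\},\qquad R_E=Q_E\cap\{|z|>1\}.$$
Thus $R_E$ is the ring of the Theorem, and $r(E)$ is strictly increasing. The Schwarz–Christoffel integral $\int_0^z(1+t^q)^{-2/q}dt$ maps the unit disk, with derivative $1$ at the origin, onto the regular $q$-gon of inradius
$$\int_0^1(1+t^q)^{-2/q}dt=\frac12\int_0^\infty(1+t^q)^{-2/q}dt=\frac{C_q}2.$$
After scaling, it follows that
$$r(E)\sim E/C_q\qquad(E\to+\infty).\tag{3.1}$$

We use the Ahlfors–Bers theorem [16]. For measurable $\mu$ with $\|\mu\|_\infty<1$ there is a unique quasiconformal homeomorphism $F$ of the sphere that fixes $0,1,\infty$ and satisfies $F_{\bar z}=\mu F_z$. If $\mu$ depends holomorphically on a parameter, so does each value $F(z)$.

**Proposition 3:** *Let $q\in\{2,3,4,6\}$. There is a holomorphic map $\mathcal E$ from $|u|>1$ into the exterior of $\Sigma_q$ such that $\mathcal E(u)\sim C_qu$ at infinity and $r(\mathcal E(u))=u$ for real $u>1$.*

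Proof: Fix $E_0>2$ and write $Q=Q_{E_0}$, $R=R_{E_0}$. Let $G$ be generated by the maps $wz$, $E_0-z$ and $1/z$, and let $G_0$ be generated by $wz$.

For these four values of $q$, the first two maps generate a group under which $Q$ tiles the plane, with stabilizer $G_0$. Its elements outside $G_0$ therefore move $Q$ off itself. The maps $w^j/z$ send $|z|>1$ into the unit disk, which lies in $Q$. Every element of $G\setminus G_0$ is an alternating product of maps of these two kinds. It therefore sends $R$ into the unit disk or into the complement of $Q$. Hence the rings $gR$, $g\in G/G_0$, are disjoint. They avoid the orbit of $\infty$, which has an infinite stabilizer, and they avoid the boundary points $1$ and $E_0/2$ of $R$.

*The deformation.* Let $\phi$ map $R$ conformally onto $1<|\phi|<e^m$, with $\phi(1)=1$. For ${\rm Re}\,\beta>0$ let $\mu_\beta$ be the Beltrami coefficient of $\phi|\phi|^{\beta-1}$. It is $(\beta-1)/(\beta+1)$ times a fixed function of modulus one, and it is $G_0$-invariant. Transport it to all the rings $gR$, put it equal to zero elsewhere, and let $F_\beta$ be the Ahlfors–Bers solution.

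Since $\mu_\beta$ is $G$-invariant, $F_\beta$ conjugates $G$ to a Möbius group. By the normalization and by continuity from $\beta=1$, it commutes with $wz$ and with $1/z$. It conjugates $E_0-z$ to an involution fixing $\infty$, namely $\mathcal E-z$ with $\mathcal E=2F_\beta(E_0/2)$. This number is holomorphic in $\beta$.

Replacing $\beta$ by $\beta+2\pi i/m$ precomposes $\phi|\phi|^{\beta-1}$ with a full twist of $R$, which is the identity on $\partial R$. Perform the corresponding twist in finitely many rings $gR$ and pass to the limit; the dilatations are uniformly bounded. This gives a quasiconformal map $H$ that is the identity off the rings. By uniqueness, $F_{\beta+2\pi i/m}=F_\beta\circ H$. So $\mathcal E$ is a holomorphic function of $u=e^{m\beta}$ on $|u|>1$.

*Real $u$.* For real $\beta$ the map $F_\beta$ commutes with complex conjugation. It then preserves the unit circle, and it sends the line ${\rm Re}\,z=E_0/2$ to the line ${\rm Re}\,z=\mathcal E/2>1$, since these are the fixed sets of corresponding reflections. Thus $F_\beta(R)=R_{\mathcal E}$, and $r(\mathcal E(u))=u$.

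*No eigenvalues.* The maps $w^j/(E_0-z)$ send the unit disk into itself. So the maps $w^j/(\mathcal E-z)$ send its image under $F_\beta$ into itself. This image contains $0$ and does not contain $\infty$. By (2.1), the ratios $z_n=x_np_{n-1}/p_n$ obey $z_0=0$ and $z_{n+1}=x_{n+1}/(\mathcal E-z_n)$. They are never infinite, so no $p_n(\mathcal E)$ vanishes.

The function $\mathcal E$ is non-constant, hence open, and so it omits all of $\Sigma_q$. By Picard's theorem it is meromorphic at infinity, and (3.1) gives $\mathcal E(u)\sim C_qu$. Its image is connected and unbounded, so it lies in the exterior. $\bullet$

## 4 The lower bound for generic q and the Lamé equation

For ${\rm Im}\,\tau>0$ and $k^2\in\mathbb C$, consider the Lamé equation
$$y''=\big(k^2+V(z)\big)y,\qquad V(z)=\sum_{n\in\mathbb Z}V_0(z+n\tau),\qquad V_0(z)=\frac{\alpha(\alpha-1)\pi^2}{\sin^2\pi z}.\tag{4.1}$$
Up to an additive constant, $V$ is $\alpha(\alpha-1)\wp$ for the lattice $\Lambda=\mathbb Z+\tau\mathbb Z$. Given another positively oriented basis $\omega_1,\omega_2$ of $\Lambda$, rescaling $z$ by $\omega_1$ brings the equation to the same form, with parameters $\hat\tau=\omega_2/\omega_1$ and $\hat k^2$. This change of parameters is biholomorphic.

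For a primitive period $\omega$, let $T(\omega)$ be the trace of the monodromy along a segment $[z_0,z_0+\omega]$ that avoids $\Lambda$. These segments are simple loops on the punctured torus. They represent the conjugacy classes of Sect. 2 in its free fundamental group. The exponents at a pole are $\alpha$ and $1-\alpha$, so the commutator has trace $2\cos2\pi\alpha$, and $T$ obeys (2.3).

We say that the equation *lies over* $E$ if
$$T(1)=2\cos\pi\alpha,\qquad T(\tau)=E,\qquad T(1+\tau)=E/\zeta.\tag{4.2}$$
The recursion then gives
$$T(a+b\tau)=\Delta_{(a,b)}(E)\quad\text{for all primitive }(a,b).\tag{4.3}$$
The translation $\tau\to\tau+2q$ preserves (4.2). Let $\mathcal V$ be the set of pairs $(\tau,k^2)$ lying over some $E\ne0$, modulo this translation. The function $u=e^{-i\pi\alpha\tau}$ is well defined on $\mathcal V$, and $|u|>1$.

**Proposition 4:** *$\mathcal V$ is a complex curve on which $E$ is everywhere a local coordinate.*

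Proof: By (2.3), the traces $(t_1,t_2,t_3)=(T(1),T(\tau),T(1+\tau))$ satisfy
$$t_1^2+t_2^2+t_3^2-t_1t_2t_3=4\cos^2\pi\alpha.\tag{4.4}$$
At (4.2) the derivative in $t_3$ is $E(\zeta^{-1}-\zeta)\ne0$, so $t_1,t_2$ locally determine $t_3$. It suffices to show that the differential of $(\tau,k^2)\mapsto(t_1,t_2)$ is injective.

Let a dot denote differentiation along a vector in its kernel. Take a vector $Y$ of two solutions, holomorphic in the parameters, with $\det(Y',Y)=1$. Along the two generating paths write
$$Y(z+1)=M_1Y(z),\qquad Y(z+\tau)=M_2Y(z).$$
The eigenvalues of $M_1$ are distinct, so we may take $M_1$ diagonal. The traces then determine the diagonal of $M_2$ and the product of its other two entries, which is $-1$ at (4.2). Normalize one of these two entries to be $1$. Both matrices are now holomorphic functions of the traces, so $\dot M_1=\dot M_2=0$.

The function $\xi=\det(\dot Y,Y)$ therefore satisfies
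$$\xi(z+1)=\xi(z),\qquad\xi(z+\tau)=\xi(z)-\dot\tau.$$
In particular it is single-valued on $\mathbb C\setminus\Lambda$. Near $0$, both $Y$ and $\dot Y$ are $O(|z|^\alpha|\log z|)$, so $\xi\to0$. Hence $\xi$ is entire, and its derivative is doubly periodic and thus constant. Since $\xi$ has period $1$ and vanishes at $0$, we get $\xi\equiv0$.

It follows that $\dot\tau=0$ and $\dot Y=h(z)Y$ for a scalar function $h$. The normalization of the Wronskian forces $h=0$. Differentiating (4.1) now shows that $k^2$ is stationary too. $\bullet$

The next proposition involves the function
$$g(s)=\frac{\Gamma(s)\,\Gamma(s+1)}{\Gamma(s+\alpha)\,\Gamma(s+1-\alpha)},\qquad g(\alpha)=C_q.\tag{4.5}$$
On any set $\{|s|\ge\delta,\ |\arg s|\le\pi-\delta\}$ it has no zeros or poles and tends to $1$ at infinity. It therefore has a bounded continuous logarithm there.

**Proposition 5:** *Fix $c>0$, and let $|k|+{\rm Im}\,\tau\to\infty$ with ${\rm Im}\,\tau\ge c$. Then, uniformly,*
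$$T(1)=e^k+e^{-k}+o\big(e^{|{\rm Re}\,k|}\big).\tag{4.6}$$
*If also $|k|\ge c$, ${\rm Im}\,\tau\ge c|\tau|$ and ${\rm Re}(k\tau)\ge c|k\tau|$, then*
$$T(\tau)=e^{k\tau}\big(g(ik/\pi)+o(1)\big).\tag{4.7}$$

Proof: Work on a segment $[z_0,z_0+\omega]$ with ${\rm Re}(k\omega)\ge0$, in the variables $(y\pm y'/k)/2$. Normalize the transfer matrix by the factor $e^{-k\omega}$. For zero potential it is ${\rm diag}(1,e^{-2k\omega})$, of norm $1$. By Gronwall's inequality, the normalized matrices of two potentials $V,\tilde V$ differ by at most
$$\frac{\|V-\tilde V\|_1}{|k|}\exp\frac{\|V\|_1+\|\tilde V\|_1}{|k|}.\tag{4.8}$$
It suffices to treat sequences along which $k$ either converges or tends to infinity.

For (4.6), use the line ${\rm Im}\,z=\frac12{\rm Im}\,\tau$, where $V=O(e^{-\pi{\rm Im}\,\tau})$. If $k\to\infty$, apply (4.8) with $\tilde V=0$ and the appropriate sign of $k$. If $k$ converges, then $V\to0$ and continuity suffices.

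For (4.7), use the segment $\frac12+t\tau$, $|t|\le\frac12$. Its distance from $\Lambda$ is at least $c/2$. On it, $\|V\|_1=O(1)$ and $\|V-V_0\|_1=O(e^{-\pi{\rm Im}\,\tau})$. Also ${\rm Re}(k\tau)\to+\infty$, and $s=ik/\pi$ satisfies $|\arg s|\le2\arccos c<\pi$. If $k\to\infty$, then (4.8) and $g(s)\to1$ give the claim.

Let $k$ converge, and assume that $\tau/|\tau|$ converges too. Replace $V$ by $V_0$ truncated to $|z-\frac12|\le\ell$. By (4.8), the normalized trace differs by $O(e^{-c\ell})+o(1)$ from the upper left entry of the normalized transfer matrix across the truncated part. The equation with potential $V_0$ has the solution
$$y=e^{kz}\,{}_2F_1\Big(\alpha,1-\alpha;1+s;\frac1{1-e^{2\pi iz}}\Big).$$
At the lower end of our line, $e^{-kz}y\to1$. At the upper end $e^{-2kz}\to0$, so Gauss's connection formula gives $e^{-kz}y\to g(s)$. At both ends the derivative of $e^{-kz}y$ tends to zero. The entry in question therefore tends to $g(s)$ as $\ell\to\infty$. $\bullet$

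The central point is that the equation cannot degenerate while $E$ stays in $\Omega$.

**Proposition 6:** *Let $E(t)$, $0\le t\le1$, be a path in $\Omega$. Every continuous lift of it to $\mathcal V$ over $0\le t<1$ extends to $t=1$.*

Proof: By Proposition 4 it is enough to find a cluster point of the lift as $t\to1$. Suppose there is none, and take $t_n\to1$. At time $t_n$ choose a reduced basis $\omega_j=a_j+b_j\tau$ of the lattice. Its parameters satisfy $|{\rm Re}\,\hat\tau_n|\le\frac12$ and ${\rm Im}\,\hat\tau_n\ge\sqrt3/2$.

*Step 1: $|\hat k_n|+{\rm Im}\,\hat\tau_n\to\infty$, and $\hat k_n$ stays away from zero.* Suppose that $(\hat\tau_n,\hat k_n)$ converges along a subsequence. Then $T(\omega_1)$ and $T(\omega_2)$ are bounded. By (4.3) and (2.4), so are $b_1$ and $b_2$, and we may take them constant. The solutions $(a_1,a_2)$ of $a_1b_2-a_2b_1=1$ differ by multiples of $(b_1,b_2)$, which is the effect of integer translations of $\tau$. Modulo $\tau\to\tau+2q$, only finitely many changes of basis therefore occur. This gives a cluster point, a contradiction.

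If $\hat k_n\to0$ along a subsequence, (4.6) gives $T(\omega_1)\to2$. But $T(\omega_1)=2\cos\pi\alpha$ when $b_1=0$, and (2.4) keeps it away from $2$ when $b_1\ne0$.

*Step 2: a basis in which (4.7) applies.* Put $h={\rm Im}\,\hat\tau_n$. Consider the two integer translates of $\hat\tau_n$ whose real parts lie in $[h,h+1)$ and in $(-h-1,-h]$. Each makes an angle between $0.43$ and $\pi/4$ with the real axis, and the lines through them make an angle of at least $0.86$ with each other. We may therefore add a multiple of $\omega_1$ to $\omega_2$, and choose the sign of $\hat k_n$, so that
$${\rm Im}\,\hat\tau_n\ge0.4\,|\hat\tau_n|,\qquad{\rm Re}(\hat k_n\hat\tau_n)\ge0.4\,|\hat k_n\hat\tau_n|.$$

Keep the vectors $v_j=(a_j,b_j)$ fixed for $t\ge t_n$, and follow $(\hat\tau,\hat k)$ continuously. Consider the compact box
$$|\hat k-\hat k_n|\le\tfrac1{100}|\hat k_n|,\qquad|\hat k\hat\tau-\hat k_n\hat\tau_n|\le\tfrac1{100}|\hat k_n\hat\tau_n|.\tag{4.9}$$
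Proposition 5 holds uniformly on these boxes as $n\to\infty$. Since there is no cluster point, the lift reaches the boundary of the box at a first time $t_n'<1$.

*Step 3: the boundary is not reached.* By (2.4), uniformly in $v$ and in $t\ge t_n$,
$$\log\lambda_v(E(t))-\log\lambda_v(E(t_n))=o(1)\,\log|\lambda_v(E(t_n))|.\tag{4.10}$$
On $[t_n,t_n']$, (4.7) shows that $T(\omega_2)$ is large. So $b_2\ne0$, and a continuous branch of $\log\lambda_{v_2}$ equals $\hat k\hat\tau+O(1)$. Since $|\hat k_n\hat\tau_n|\to\infty$, (4.10) gives
$$\hat k\hat\tau-\hat k_n\hat\tau_n=o(|\hat k_n\hat\tau_n|).$$

It remains to control $\hat k$. If $b_1=0$, (4.6) keeps $\hat k$ within $o(1)$ of the discrete set $\pm i\pi\alpha+2\pi i\mathbb Z$, so $\hat k-\hat k_n=o(1)$ by continuity. If $b_1\ne0$, (4.6) and $|\lambda_{v_1}|\ge e^c$ give $\lambda_{v_1}=e^{\pm\hat k}(1+o(1))$. The sign is that of ${\rm Re}\,\hat k$, and it cannot change. Then (4.10) gives $\hat k-\hat k_n=o(1)+o(|\hat k_n|)$.

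In both cases $\hat k-\hat k_n=o(|\hat k_n|)$. For large $n$ both inequalities (4.9) are therefore strict at $t_n'$, a contradiction. $\bullet$

**Proposition 7:** *For every $q\ge2$ there is a holomorphic function $U$ on $\Omega$ with $|U|>1$ and $U(E)\sim E/C_q$ at infinity.*

Proof: The point $-i\pi\alpha$ is a simple root of $2\cosh k=2\cos\pi\alpha$. By (4.6) and Rouché's theorem, for large ${\rm Im}\,\tau$ the equation $T(1)=2\cos\pi\alpha$ has a unique root $k(\tau)$ near this point. The root is holomorphic, has period $1$, and tends to $-i\pi\alpha$. Hence $k(\tau)=-i\pi\alpha+O(e^{-2\pi{\rm Im}\,\tau})$.

For bounded ${\rm Re}\,\tau$, (4.7) and (4.5) now give
$$T(\tau)=(C_q+o(1))\,e^{-i\pi\alpha\tau}.\tag{4.11}$$
With $t_1=2\cos\pi\alpha$, (4.4) factors as $(t_3-\zeta t_2)(t_3-t_2/\zeta)=0$. Applying (4.11) at $\tau+1$ selects $t_3=t_2/\zeta$. Thus the equation lies over $E=T(\tau)$, which is a holomorphic function of $u$ near infinity with $E\sim C_qu$.

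Inverting this function gives a section of $\mathcal V$ over all large $|E|$. By Propositions 4 and 6, the section continues along every path in $\Omega$. By Proposition 2, the fundamental group of $\Omega$ is generated by a large circle, so the continuation is single-valued. Let $U(E)$ be the value of $u$ on it. $\bullet$

**Proof of (a) and (b).** Let $\psi(u)={\rm cap}(S)\,u+O(1)$ map $|u|>1$ conformally onto $\Omega$. Then $U\circ\psi$ maps $|u|>1$ into itself. The Schwarz lemma at infinity gives
$${\rm cap}\,\Sigma_q\ge{\rm cap}\,S\ge C_q.\tag{4.12}$$

For $q=2,3,4,6$, the self-map $U\circ\mathcal E$ of $|u|>1$ is asymptotic to $u$. By the equality case of the Schwarz lemma it is the identity. Then $\mathcal E\circ U$ is the identity near infinity, and hence on $\Omega$. So $\mathcal E$ maps $|u|>1$ conformally onto $\Omega$, which must therefore be the exterior of $\Sigma_q$. Consequently ${\rm cap}\,\Sigma_q=C_q$, and $U(E)=r(E)$ for $E>2$. $\bullet$

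## 5 Further eigenvalues for large q

For the four values just treated, the outer boundary of $\Sigma_q$ is produced by the chains of Sect. 2, each of which uses at most two adjacent roots of unity. For large $q$ we exhibit a chain with four roots whose spectrum meets $\Omega$.

We first need a test for lying outside $S$. It adapts the quadratic form argument of [3]. Given a basis $v,v'$, write
$$\Delta_v=2\cosh L,\qquad d_n=\Delta_{v'+nv}.$$
The *$n$-th cone* of the *fan* $(v,v')$ consists of the primitive non-negative combinations of $v'+nv$ and $v'+(n+1)v$. Up to sign, every primitive vector other than $\pm v$ lies in some cone. Let $\mathcal N$ be the convex hull of $\pm2$, $\pm2e^{L/2}$ and $\pm2e^{-L/2}$. Call the $n$-th cone *clear* if the segment $[d_n,d_{n+1}]$ misses $\mathcal N$.

**Proposition 8:** *No vector in a clear cone has its trace in $[-2,2]$.*

Proof: The traces in the cone are traces of positive words in
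$$\begin{pmatrix}d_n&-1\\1&0\end{pmatrix},\qquad\begin{pmatrix}d_{n+1}&-e^L\\e^{-L}&0\end{pmatrix},$$
since these two matrices and their quotient have traces $d_n$, $d_{n+1}$ and $2\cosh L$. A trace in $[-2,2]$ gives a Bloch solution with a multiplier of modulus one. After a periodic rescaling, it satisfies
$$h_{j+1}\psi_{j+1}+h_j\psi_{j-1}=e_j\psi_j,\qquad e_j\in\{d_n,d_{n+1}\},\quad h_j\in\{1,e^{\pm L/2}\}.$$
Normalize $\sum|\psi_j|^2=1$ over a period, multiply by $\bar\psi_j$ and sum. This gives
$$\sum e_j|\psi_j|^2=\sum2h_j\,{\rm Re}(\bar\psi_j\psi_{j-1}).$$
The left side lies on the segment and the right side lies in $\mathcal N$. $\bullet$

Clearness of one cone is an open condition on $E$. If $L$ is small and ${\rm Re}\,L>0$, (2.5) shows that all cones with large $|n|$ are clear on a common neighbourhood of $E$. The coverings by clear cones used below therefore exclude $E$ from the closed set $S$.

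**Proposition 9:** *For all sufficiently large $q$, the set $\Sigma_q\cap\Omega$ contains an arc.*

Proof: Put $\epsilon=\pi/q$. All other constants are fixed before letting $\epsilon\to0$.

*Step 1: a limit curve.* For small complex $\kappa\ne0$ put $\theta=\arctan\kappa$ and
$$\Phi_\kappa(t)=2\cosh\kappa t-\frac{2i}\kappa\sinh\kappa t=\frac{2\sin(\theta-i\kappa t)}{\sin\theta},\qquad h(\kappa)=\frac{\pi-2\theta}\kappa.$$
Then
$$\Phi_\kappa(0)=\Phi_\kappa(ih)=2,\qquad\Phi_\kappa'(0)=-2i,\qquad\Phi_\kappa'(ih)=2i.\tag{5.1}$$
We use $h=\pi/\kappa-2+O(\kappa^2)$ as a coordinate for small $\kappa$. Let $\mathcal G$ be the connected region ${\rm Re}\,h>0$, $|h|>h_0$, with $h_0$ large. There $|\kappa|<1/4$ and ${\rm Re}\,\kappa>0$.

A real solution $t$ of $\Phi_\kappa(t)=2x$ with $x\in[-1,1]$ corresponds to an integer $j$ such that
$$j\,{\rm Re}\frac\pi\kappa=\chi\big((-1)^jx\big),\qquad\chi(x)={\rm Re}\,\frac{\theta-\arcsin(x\sin\theta)}\kappa.$$
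For small $\kappa$, the function $\chi$ decreases strictly on $[-1,1]$ from $2\,{\rm Re}(\theta/\kappa)$ to $0$. So for $\kappa\in\mathcal G$ the only real $t$ with $\Phi_\kappa(t)\in[-2,2]$ is $t=0$.

Define $\kappa_*$ by $h(\kappa_*)=-it_*$, where $t_*>h_0$ is a large number specified in Step 4. For $\kappa_*$ the only such values are $t=0$ and $t=t_*$.

*Step 2: clear fans.* In any fan with $\sinh L\ne0$, (2.3) gives
$$d_n=d_0\cosh nL+\frac{d_1-d_{-1}}{2\sinh L}\sinh nL,\qquad(d_1-d_{-1})^2=(d_0^2-4)(\Delta_v^2-4)-16\sin^2\epsilon.\tag{5.2}$$
Suppose $d_0=2+O(\epsilon^2)$ and $L=\epsilon\kappa$, with $\kappa$ in a compact subset of $\mathcal G$. We claim that, for small $\epsilon$, all cones except $n=-1,0$ are clear.

The set $\mathcal N$ lies within $\epsilon/2$ of $[-2,2]$, and the two coefficients in (5.2) tend to those of $\Phi_\kappa(\pm n\epsilon)$. Fix a small $\delta>0$. For $|n\epsilon|\ge\delta$ the segments stay a fixed distance from $[-2,2]$, by Step 1 and the exponential growth of $\Phi_\kappa$. For $|n\epsilon|\le2\delta$ the increments $d_{n+1}-d_n$ equal $\mp2i\epsilon(1+O(\delta)+o(1))$. Hence $|{\rm Im}\,d_n|>\epsilon$ for $n\ne0$, with a sign depending only on that of $n$. This proves the claim.

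Now let $E=2\cosh\epsilon\kappa$. By (2.2), only the slopes $-1\le a/b\le q-1$ need be considered.

- The slopes in $[1,q-1]$ belong to the cones $1\le n\le q-2$ of the fan $v=(1,0)$, $v'=(0,1)$. These cones are clear, because ${\rm Im}(E\zeta^{-n})\le-2\epsilon+O(\epsilon^2)$ for $1\le n\le q-1$, while $\mathcal N$ lies in $|{\rm Im}\,z|\le\epsilon$.
- The slope $0$ has trace $E\notin[-2,2]$.
- The remaining slopes belong to the cones $n\ne-1,0$ of the *first fan*, $v=(0,1)$, $v'=(1,0)$. The claim applies to this fan, with $d_n$ approximated by $\Phi_\kappa(n\epsilon)$.

Thus $E\notin S$. Since $\mathcal G$ is connected and its real points give $E>2$, every compact subset of $\mathcal G$ gives points of $\Omega$ for small $\epsilon$.

*Step 3: approaching the boundary.* Put $b=\lfloor t_*/\epsilon\rfloor$ and $W=A^bZ$, so that ${\rm tr}\,W=\Delta_{(1,b)}$. As a function of $\kappa$, this trace converges to $\Phi_\kappa(t_*)$. By (5.1), the derivative of the limit with respect to $h$ equals $2$ at $\kappa_*$. So ${\rm tr}\,W$ is a coordinate on a fixed neighbourhood of $\kappa_*$. For small fixed $\delta_1>0$, the point where ${\rm tr}\,W=2+\delta_1$ converges to a point of $\mathcal G$, and so gives $E\in\Omega$.

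Write ${\rm tr}\,W=2\cosh\epsilon\kappa'$. Starting from that point, decrease $\kappa'$ through real values to a fixed real point of $\mathcal G$. Then let it move in a fixed compact connected subset of $\mathcal G$. We show that $E$ stays outside $S$, and hence in $\Omega$.

During this motion ${\rm Im}\,{\rm tr}\,W=O(\epsilon^2)$, and $\kappa$ is as close to $\kappa_*$ as we wish if $\delta_1$ is small. Apply the argument of Step 2 near both $t=0$ and $t=t_*$. It shows that all cones of the first fan are clear except $n=-1,0,b-1,b$.

Apart from $(1,b)$ itself, the last two cones are covered by the cones $n\ne-1,0$ of the *second fan*, $v=(1,b)$, $v'=(0,1)$. This fan has $d_0=E=2+O(\epsilon^2)$ and $L=\epsilon\kappa'$. In the second part of the motion, the claim of Step 2 applies to it. In the first part $L$ and $\mathcal N$ are real, and (5.2) gives
$${\rm Im}\,d_n=O(\epsilon^2)\cosh nL\pm2\epsilon\big(1+O(\delta_1)+o(1)\big)\frac{\sinh nL}{\sinh L}.$$
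For $n\ne0$ we have $|\sinh nL|/\sinh L\ge\cosh nL/\cosh L$. So the second term dominates, and the cones are again clear.

We conclude that, for small $\epsilon$, every $\kappa'$ in a given compact subset of $\mathcal G$ gives a point $E\in\Omega$. For these points $\kappa\to\kappa_*$.

*Step 4: the chain.* Consider
$$\tilde W=A_0^{\,b-10}A_2A_{-1}=A^{-9}\,W\,ZAZ^{-1}.$$
Describe a column vector $(p,p')$ by the coordinates $\big((p+p')/2,\ (p-p')/\epsilon\big)$. Then
$$A=1+\epsilon X+o(\epsilon),\quad Z=K+O(\epsilon^2),\qquad X=\begin{pmatrix}0&1\\\kappa_*^2&0\end{pmatrix},\quad K=\begin{pmatrix}1&0\\-2i&1\end{pmatrix}.$$
Hence $W\to e^{t_*X}K=1+B$, say, and
$$\tilde W=W+\epsilon\,(WKXK^{-1}-9XW)+o(\epsilon).$$
By (5.1), $B$ is nilpotent, annihilates $e=(1,i)^T$, and satisfies ${\rm tr}(BX)=2i$. So ${\rm tr}(BY)$ is a fixed multiple of $\det(e,Ye)$ for all matrices $Y$. This determinant is $\kappa_*^2+1$ for $Y=X$, and $\kappa_*^2+9$ for $Y=KXK^{-1}$.

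With $L=\epsilon\kappa'$ we have ${\rm tr}\,[(W-\cosh L)W]=2\sinh^2L=O(\epsilon^2)$. Therefore
$${\rm tr}\,[(W-\cosh L)\tilde W]=2i\eta\epsilon+o(\epsilon),\qquad\eta=\frac{\kappa_*^2+9}{\kappa_*^2+1}-9=\frac{-8\kappa_*^2}{1+\kappa_*^2}.$$
Now use $W^n=\cosh nL+(W-\cosh L)\sinh nL/\sinh L$. As $n\epsilon\to t>0$, we obtain, locally uniformly in $\kappa'\in\mathcal G$,
$${\rm tr}(W^n\tilde W)\longrightarrow2\cosh\kappa't+\frac{2i\eta}{\kappa'}\sinh\kappa't.\tag{5.3}$$

The limit vanishes when $z=\kappa't$ solves $z\coth z=-i\eta t$. The even function $z\coth z$ has simple zeros at $\pm i\pi/2$ and is real on the imaginary axis. So for small fixed $\rho>0$, the equation $z\coth z=-i\rho$ has a simple root $z_0$ with ${\rm Re}\,z_0>0$.

As $t_*\to\infty$ we have $\kappa_*\sim i\pi/t_*$, so $\eta\to0$ and $\arg\eta\to0$. With $t=\rho/|\eta|$, the limit in (5.3) then has a zero $\kappa'=(z_0+o(1))|\eta|/\rho$. This zero tends to $0$ within a closed sector of the open right half-plane. We fix $t_*$ so large that it lies in $\mathcal G$.

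By Hurwitz's theorem and Step 3, for small $\epsilon$ the polynomial ${\rm tr}(W^n\tilde W)$ vanishes at a point of $\Omega$. Its values lie in $[-2,2]$ on a short arc through that point. By Proposition 1 the arc belongs to $\Sigma_q$. $\bullet$

**Proof of (c).** By the maximum principle for Green's functions, adjoining to $S$ an arc of its exterior strictly increases the capacity. Proposition 9 and (4.12) give ${\rm cap}\,\Sigma_q>{\rm cap}\,S\ge C_q$. $\bullet$

The proof gives no explicit threshold, and it leaves open whether equality holds for $q=5$ or for small $q\ge7$. At the two ends of the family, (1.1) has the expected values. For $q=1$ it gives $1$, the capacity of $[-2,2]$. As $q\to\infty$ it tends to $2$, the radius of the disk of the clock model.
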